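\documentclass[10pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bv}{\boldsymbol{\vartheta}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Optimal Grid Based Approximation of Posterior Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The marginals of a posterior in $s$ dimensions can be estimated by fitting least squares polynomials to projected function values. Joshi, Brown and Joe gave a convergence theorem for this method, but no bound on the number of evaluations it needs. We make three contributions. First, we show that a weighted fit on two interlaced grids recovers all $s$ marginals, with an error bound valid for every continuous posterior. Second, when their bounded derivative condition holds along every coordinate line, this design is asymptotically optimal among all deterministic methods, including the constant. It saves a factor $2^{s-1}$ over any product grid, and the result extends to marginals of every order. Third, we find the sharp number of points per dimension when the dimension $s$ and the accuracy $\eps$ vary together. Relative to the two grids it falls by an explicit factor between $e/\pi$ and $1$. For fixed $\eps$ the minimal number of evaluations is $\{(e/(2\pi)+o(1))\log s/\log\log s\}^{s}$.
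\end{abstract}

\section{Introduction}

When a Bayesian model has few hyper parameters, their posterior can be explored on a fixed set of points, as in the integrated nested Laplace approximation of Rue et al.\ (2009). The usual output is the list of one dimensional marginals, and the cost is the number $N$ of evaluations of the posterior. Joshi et al.\ (2016) proposed to project $N=nm$ evaluations on an axis and to fit a polynomial of degree $n-1$ by least squares. Their main result is Theorem 3.7 of that paper for low discrepancy points, together with Theorems 3.3 and 3.4 for points with repeated abscissae. It states that the fit converges as $m,n\to\infty$ if all derivatives of the marginal have a common bound. For Chebyshev abscissae on an interval of length $2L$, and derivatives bounded by one, their error estimate is
\begin{equation}\label{bn}
b_n=\frac{L^n}{2^{n-1}n!}.
\end{equation}

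This leaves two questions open. The estimate (\ref{bn}) refers to the limit $m=\infty$, so it does not say how many points give a prescribed accuracy. Joshi et al.\ (2019) point this out, and the practical variants of Brown et al.\ (2021) are assessed numerically. Also, a grid has $m=n^{s-1}$ and the purpose of the method is to use a smaller $m$, but it was not determined how small $m$ can be.

In this paper we answer both questions. (a) We give a design with
\[
m=(n/2)^{s-1}
\]
on which a weighted least squares fit has error $O(s\,b_{n-1}\log n)$ for all $s$ marginals at once. The same fit converges for every H\"older continuous posterior. (b) Let $n_\eps$ be the least $n$ with $b_n\le\eps$. For fixed $s$, the least number of evaluations with which any deterministic method can guarantee accuracy $\eps$ for all marginals of order $p$ is
\[
2^{p-s}\big(n_\eps+O(1)\big)^s .
\]
(c) For $p=1$ we find the $s$th root of this number asymptotically as $s/\eps\to\infty$, with no restriction on the relative size of $s$ and $1/\eps$ (Theorem \ref{main}). In every case the optimum is attained by a least squares polynomial with positive weights.

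Throughout, smoothness is imposed on the restrictions of the posterior to lines parallel to the axes, that is, on the unnormalised full conditionals. Nothing is assumed about mixed derivatives. A condition on the marginals alone cannot give a guarantee for finite $N$. Indeed, if $g$ is smooth and $2$-periodic, then $g(\theta_1+\theta_2)$ has constant one dimensional marginals on $[-1,1]^s$. One can choose $0\le g\le1$, with mean close to one, so that this function vanishes at any given $N$ points. Like Joshi et al.\ (2016), we take the support as known and the evaluations as exact, and we estimate marginals of the unnormalised density.

Several earlier results are related. Bakhvalov (1967) showed that Gauss quadrature has the optimal rate for functions of one variable analytic in an ellipse. Marginalisation is an instance of parametric integration, whose complexity for finite smoothness was studied by Heinrich and Sindambiwe (1999). Hinrichs et al.\ (2017) proved the optimality of product rules for integration under finite smoothness. For exponential lower bounds on the integration of infinitely smooth functions, see Vyb\'iral (2020), Hinrichs et al.\ (2021), Novak and Sengelen Sevim (2026) and the references there. Our contribution is the sharp count for marginals, and not the fact that the cost grows at least exponentially in $s$. Unions of two interlaced Chebyshev grids are known in cubature; see De Marchi et al.\ (2009). Other borrowed ideas are credited where they are used.

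The rest of this section recalls some quadrature rules and fixes the notation. Section 2 examines the existing designs and describes the new one. Section 3 proves (a) and (b), and Section 4 proves (c). Section 5 verifies our assumptions for several classes of posteriors, and Section 6 discusses the results.

\subsection{Quadrature rules of Gauss--Radau type}\label{rules}

Let $\mu$ be the uniform and $\nu$ the arcsine probability measure on $[-1,1]$. We use the same letters for their product measures. Let $P_l$ be the Legendre polynomials, with $P_l(1)=1$. For $q\ge2$, the Christoffel--Darboux formula reads
\[
K(x,y):=\sum_{l<q}(2l+1)P_l(x)P_l(y)=q\,\frac{P_q(x)P_{q-1}(y)-P_{q-1}(x)P_q(y)}{x-y},
\]
and $K(x,x)\le q^2$ on $[-1,1]$. Put $w(y)=1/K(y,y)$ and $R_c=P_q-cP_{q-1}$. We need the following classical facts, in which the constants are absolute.

\begin{itemize}
\item[(F1)] For $|c|\le1$ the set $X_c$ of zeros of $R_c$ consists of $q$ distinct points of $[-1,1]$. The rule $Q_cv=\sum_{y\in X_c}w(y)v(y)$ equals $\int v\,d\mu$ for polynomials of degree at most $2q-2$ (Szeg\H{o} 1975, Sections 3.3 and 3.4). The rules $Q_{\pm1}$ are the two Radau rules.
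\item[(F2)] For $c=\pm1$ the nodes are $\cos\vartheta_l$ with $\vartheta_l=(l\pi+O(1))/q$, $1\le l\le q$ (Szeg\H{o} 1975, Theorem 8.9.1). In particular their empirical distribution tends to $\nu$.
\item[(F3)] $w(\cos\vartheta)\le C(q^{-1}\sin\vartheta+q^{-2})$ for $0\le\vartheta\le\pi$ (Nevai 1979, Section 6.3).
\item[(F4)] For $\alpha,\beta\in\{0,1\}$, $l\ge1$ and $0<\vartheta\le\pi/2$, the Jacobi polynomials satisfy $|P_l^{(\alpha,\beta)}(\cos\vartheta)|\le Cl^{-1/2}\vartheta^{-\alpha-1/2}$ (Szeg\H{o} 1975, Theorem 7.32.2).
\end{itemize}

\subsection{Notation}

After a linear change of variables, the posterior is a continuous function $f$ on $\Theta=[-1,1]^s$, $s\ge2$. For $u\subseteq\{1,\dots,s\}$ its marginal of order $|u|$ is
\[
f_u(\bt_u)=\int f(\bt)\,d\mu(\bt_{-u}),
\]
and $f_k=f_{\{k\}}$. For functions, $\|\cdot\|$ is the supremum norm. A \emph{slice} of $f$ is a function on $[-1,1]$ obtained by fixing all variables but one. Let $E_n(f)$ be the supremum, over all slices, of the distance to the polynomials of degree less than $n$. This distance is a continuous seminorm, and the slices of $f_u$ are averages of slices of $f$. Hence
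\begin{equation}\label{marg}
E_n(f_u)\le E_n(f).
\end{equation}

Let $\U$ be a set of continuous functions from $[-1,1]$ to $[0,1]$, and let $\F_s$ be the set of continuous $f$ on $\Theta$ all of whose slices lie in $\U$. We call $\U$ \emph{admissible} if there are positive numbers $a_n,b_n$, $n\ge1$, with the following properties.
\begin{itemize}
\item[(U1)] Every member of $\U$ is within $b_n$ of a polynomial of degree less than $n$.
\item[(U2)] If $v$ is a polynomial of degree at most $n$ with $\|v\|\le a_n$, and $\frac14\le\alpha\le\frac34$, then $\alpha+v\in\U$.
\item[(U3)] $\log(1/a_n)\sim\log(1/b_n)\sim\omega(n)$, where $\omega$ is an increasing bijection of $[0,\infty)$ such that $\omega(tx)/\omega(x)\to t$ as $x\to\infty$, for each $t>0$.
\end{itemize}
The condition of Joshi et al.\ (2016), rescaled to $[-1,1]$, gives the class
\[
\U_L=\{v\ge0:\ \|v^{(r)}\|\le L^r\mbox{ for all }r\ge0\}.
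\]
Section 5.1 shows that it is admissible, with $b_n$ as in (\ref{bn}), $a_n=e^{-L}b_n/4$ and $\omega(x)=x\log(1+x)$. From now on $\U$ is a fixed admissible class.

A \emph{method} evaluates $f$ at no more than $N$ points, chosen deterministically and possibly adaptively. It returns arbitrary estimates $\hat f_u$ for all $u$ with $|u|=p$. Its \emph{error} is $\sup_{f\in\F_s}\max_u\|\hat f_u-f_u\|$. We write $N_p(\eps,s)$ for the least $N$ for which some method has error at most $\eps$. Unless stated otherwise, $p=1$.

Our lower bounds use the standard fooling argument. By \emph{the points of a method} we mean those it chooses for $f\equiv\frac12$. If $h$ vanishes at these points, the method returns the same output for $\frac12+h$ and $\frac12-h$. Therefore
\begin{equation}\label{fool}
\tfrac12\pm h\in\F_s\quad\Longrightarrow\quad\mbox{error}\ \ge\ \max_{|u|=p}\|h_u\|\ \ge\ \Big|\int h\,d\mu\Big|.
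\end{equation}

\section{Approximating marginals using deterministic designs}

\subsection{Product grids and lattices}

We first record the limits of the two designs compared by Joshi et al.\ (2016).

\begin{prop}\label{old}
(i) Any method that uses a product grid with at most $n$ nodes on some axis has error at least $a_n$.

(ii) Ordinary least squares of any degree, on an unshifted, fully projection regular rank-1 lattice with $N$ points, has error at least $a_1/N$.
\end{prop}

\begin{proof}
(i) Let $v$ be a polynomial of degree at most $n$ and norm one that vanishes at the nodes of that axis, say the $k$th. Apply (\ref{fool}) to $h=a_nv(\theta_k)$.

(ii) The second coordinates of the points are $-1+2j/N$, $0\le j<N$. Take $f=\frac12+a_1\theta_2$, so that $f_1\equiv\frac12$. The residuals of a least squares polynomial in $\theta_1$ sum to zero. Its fitted values therefore have mean $\frac12-a_1/N$.
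\end{proof}

For $\U_L$, a product grid thus needs at least $(n_\eps-O(1))^s$ points, and the lattice method needs at least $a_1/\eps$.

\subsection{Using interlaced grids}

Integrating a polynomial takes half as many nodes as interpolating it. Each variable has to be interpolated for one marginal and integrated for all the others, and a product grid pays the higher price on every axis. Two coarse grids with different nodes avoid this. Each can integrate on its own, and together they have enough distinct abscissae for interpolation.

\medskip
\noindent\underline{\textbf{New algorithm: using interlaced grids}}
\begin{enumerate}
\item Choose $q\ge2$ and put $n=2q$.
\item Evaluate $f$ on the two Radau grids $X_1^s$ and $X_{-1}^s$.
\item Give the point $\bt$ the weight $W(\bt)=\prod_jw(\theta_j)$.
\item For each $k$, let $\hat f_k$ be the polynomial $G$ of degree at most $n-1$ that minimises $\sum_{\bt}W(\bt)\{f(\bt)-G(\theta_k)\}^2$.
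\end{enumerate}
On every axis there are $n$ abscissae, each carrying $m=(n/2)^{s-1}$ points.

For marginals of order $p\ge2$, fix vectors $\boldsymbol c_1,\dots,\boldsymbol c_{2^p}\in[-1,1]^s$, independent of $q$, such that for every $u$ with $|u|=p$ the matrix
\begin{equation}\label{matrix}
\Big(\prod_{j\in v}c_{ij}\Big)_{1\le i\le2^p,\ v\subseteq u}
\end{equation}
is invertible. Almost every choice will do. Each determinant is a polynomial in the $c_{ij}$, and it is nonzero when the restrictions of the $\boldsymbol c_i$ to $u$ run through $\{-1,1\}^u$. In step 2 use the $2^p$ grids $\prod_jX_{c_{ij}}$. In step 4 fit a polynomial in $\bt_u$ of degree less than $n$ in each variable. For every $p\ge1$ the algorithm uses $2^pq^s=2^{p-s}n^s$ points.

\section{Convergence theorems}

We need one lemma on interpolation and one on integration. Below, $C$ denotes absolute constants and $C_s$ constants that depend only on $s$ and the fixed vectors $\boldsymbol c_i$.

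\begin{lem}\label{interp}
Let $|u|=p$. The projections of the $2^p$ grids on the coordinates in $u$ are disjoint. Interpolation on their union, by polynomials of degree less than $n$ in each variable, is uniquely solvable. The norm $\Lambda_p$ of the interpolation operator satisfies $\Lambda_1\le C\log n$ and $\Lambda_p\le C_sn^{3p}$.
\end{lem}

The proof is in Appendices A1 and A2. In the next lemma, the multiplier $\chi$ will be needed only in Section 4.

\begin{lem}\label{cub}
Let $Q=Q_{c_1}\otimes\dots\otimes Q_{c_d}$, each factor having $q$ nodes. Let $\chi$ be a polynomial of degree at most $D\le2q-2$ in each variable that is nonnegative on $[-1,1]^d$. Then, for continuous $f$,
\[
\Big|Q(f\chi)-\int f\chi\,d\mu\Big|\le2d\,E_{2q-1-D}(f)\int\chi\,d\mu .
\]
\end{lem}

\begin{proof}
Replace $\mu$ by $Q_{c_j}$ one variable at a time. At step $j$ fix the other variables, and subtract from the slice of $f$ its best approximation of degree at most $2q-2-D$. By (F1), $Q_{c_j}$ is exact for $\chi$ and for $\chi$ times this polynomial. Since the weights are positive, the change on this line is at most $2E_{2q-1-D}(f)\int\chi\,d\mu(\theta_j)$. The other variables are integrated by positive rules that are exact for $\chi$. Summing over $j$ gives the result.
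\end{proof}

\begin{thm}\label{upper}
For every continuous $f$ on $\Theta$, the algorithm with $N=2(n/2)^s$ points satisfies
\[
\max_k\|\hat f_k-f_k\|\le Cs\,(\log n)\,E_{n-1}(f).
\]
The version of order $p$, with $N=2^{p-s}n^s$ points, satisfies
\[
\max_{|u|=p}\|\hat f_u-f_u\|\le C_sn^{4p}E_{n-1}(f).
\]
\end{thm}

\begin{proof}
Group the terms of the sum of squares according to $\bt_u$. The contribution of a group is minimised when $G(\bt_u)$ is the weighted mean of $f$ over the group. By Lemma \ref{interp}, exactly one polynomial does this for all groups. So $\hat f_u$ interpolates the weighted means, in analogy with Theorem 3.2 of Joshi et al.\ (2016).

Each group lies in a single grid, and its weighted mean is a product rule in the other $s-p$ variables. By Lemma \ref{cub} with $\chi=1$, this mean is within $2(s-p)E_{n-1}(f)$ of $f_u(\bt_u)$. Hence
\begin{equation}\label{split}
\|\hat f_u-f_u\|\le2(s-p)\Lambda_pE_{n-1}(f)+(1+\Lambda_p)\min_G\|f_u-G\|,
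\end{equation}
where $G$ has degree less than $n$ in each variable.

Say $u=\{1,\dots,p\}$, and let $I_j$ be interpolation on $X_1\cup X_{-1}$ in the variable $\theta_j$. The identity $\mathrm{id}-I_1\cdots I_p=\sum_jI_1\cdots I_{j-1}(\mathrm{id}-I_j)$ and (\ref{marg}) bound the minimum in (\ref{split}) by $2p\Lambda_1^pE_n(f)$. For $p=1$, (\ref{marg}) bounds it directly by $E_n(f)$. Both claims now follow from Lemma \ref{interp}.
\end{proof}

If $f$ is H\"older continuous with exponent $\alpha$, Jackson's theorem gives $E_n(f)=O(n^{-\alpha})$. Thus uniform convergence requires no derivatives. For $f\in\F_s$ the error is at most $Cs\,b_{n-1}\log n$.

We next show that the number of points cannot be reduced. The argument adapts to marginals the classical lower bound for cubature by squares of polynomials (Stroud 1971).

\begin{thm}\label{lower}
Any method for the marginals of order $p$ that uses fewer than $2^pq^s$ points has error at least $a_{2q}\,q^{-2(s-p)}$.
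\end{thm}

\begin{proof}
Write $\bt=(\boldsymbol x,\boldsymbol y)$, where $\boldsymbol x=\bt_u$ consists of the first $p$ variables. The polynomials of degree less than $2q$ in each $x_j$ and less than $q$ in each $y_j$ form a space of dimension $2^pq^s$. It therefore contains a $g$ with $\|g\|=1$ that vanishes at the points of the method. Choose $(\boldsymbol x_0,\boldsymbol y_0)$ with $|g(\boldsymbol x_0,\boldsymbol y_0)|=1$, and put
\[
h(\boldsymbol x,\boldsymbol y)=a_{2q}\,g(\boldsymbol x,\boldsymbol y)\,g(\boldsymbol x_0,\boldsymbol y).
\]
Then $h$ vanishes at the points, has degree less than $2q$ in every variable, and satisfies $\|h\|\le a_{2q}$. By (U2), $\frac12\pm h\in\F_s$. The Cauchy--Schwarz inequality and $K(y,y)\le q^2$ give
\[
1=g(\boldsymbol x_0,\boldsymbol y_0)^2\le q^{2(s-p)}\int g(\boldsymbol x_0,\boldsymbol y)^2d\mu(\boldsymbol y)=q^{2(s-p)}\,\frac{h_u(\boldsymbol x_0)}{a_{2q}} .
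\]
Now apply (\ref{fool}).
\end{proof}

\begin{thm}\label{fixed}
Let $\U=\U_L$, fix $1\le p\le s$, and let $n_\eps$ be the least $n$ with $b_n\le\eps$. Then, as $\eps\to0$,
\[
N_p(\eps,s)=2^{p-s}\big(n_\eps+O(1)\big)^s ,
\]
and the algorithm of Section 2.2 attains this. The implied constant depends only on $s$ and $L$.
\end{thm}

\begin{proof}
We have $b_{n+1}/b_n=L/(2n+2)$ and $b_{n_\eps}\le\eps<b_{n_\eps-1}$. Take for $n$ the least even integer with $n\ge n_\eps+4p+2$. The bound in Theorem \ref{upper} is then $O(\eps/n)$. Take for $2q$ the largest even integer with $2q\le n_\eps-2s-2$. Since $a_{2q}=e^{-L}b_{2q}/4$, the bound in Theorem \ref{lower} is then at least a constant times $q\eps$. For small $\eps$ this gives $2^pq^s\le N_p(\eps,s)\le2^{p-s}n^s$.
\end{proof}

The proof of Theorem \ref{lower} involves only one set $u$. So all $\binom sp$ marginals together cost asymptotically no more than a single one.

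\section{Using thinned grids in high dimensions}

When $s$ is large, almost all the weight of a product rule sits on a small fraction of its nodes. Regions of small weight can be covered by coarser grids or left out. We now determine exactly how much can be saved.

\subsection{The optimal number of points per dimension}

Let $\phi(x)=\frac{d\mu}{d\nu}(x)=\frac\pi2\sqrt{1-x^2}$. For $0\le\gamma\le1$ define
\[
\Psi(\gamma)=\log\int\phi^\gamma d\nu=\gamma\log\frac\pi2+\log\frac{\Gamma(\frac{\gamma+1}2)}{\sqrt\pi\,\Gamma(\frac\gamma2+1)},
\]
\[
A(\gamma)=\gamma\Psi'(\gamma)-\Psi(\gamma),\qquad B(\gamma)=(\gamma-1)\Psi'(\gamma)-\Psi(\gamma).
\]
The functions $A$ and $B$ are the error exponents for testing $\mu$ against $\nu$, as in Hoeffding (1965). The function $\Psi$ is strictly convex, with $\Psi(0)=\Psi(1)=0$, $\Psi'(0)=\log(\pi/4)$ and $\Psi'(1)=\log(\pi/e)$. So $A$ increases strictly from $0$ to $\log(\pi/e)$, and $B$ decreases strictly from $\log(4/\pi)$ to $0$. Put
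\begin{equation}\label{kappa}
\kappa(\tau)=\max_{0\le\gamma\le1}\Big(1-\frac{B(\gamma)}\tau\Big)e^{-A(\gamma)}\quad(0<\tau<\infty),\qquad\kappa(0)=\frac e\pi,\quad\kappa(\infty)=1.
\end{equation}
This function is nondecreasing and continuous on $[0,\infty]$. For continuity at $0$, note that a maximiser has $B(\gamma)<\tau$ and hence tends to $1$. For continuity at $\infty$, take $\gamma=0$.

Define $\delta$, $\tau$ and $n_*$ by
\[
\delta=\eps/s,\qquad\tau=\frac{\log(1/\delta)}s,\qquad\omega(n_*)=\log(1/\delta).
\]
By (U3), as $\delta\to0$ we have $n_*\to\infty$ and
\begin{equation}\label{scale}
n_*=\delta^{-o(1)},\qquad\mbox{and}\qquad a_n,\,b_n=\delta^{t+o(1)}\ \mbox{ whenever }n/n_*\to t\in(0,\infty).
\end{equation}

\begin{thm}\label{main}
Let $\U$ be admissible, $s\ge2$ and $0<\eps<1/8$. As $s/\eps\to\infty$ in any manner,
\[
N_1(\eps,s)=2\Big(\big(\kappa(\tau)+o(1)\big)\frac{n_*}2\Big)^s .
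\]
This is attained by least squares polynomials with positive weights on non-adaptive designs.
\end{thm}

We first prove the lower and upper bounds for $s\to\infty$, and then combine them with Section 3.

\subsection{The lower bound}

We need a polynomial that vanishes at the points and varies by at most one along each coordinate line, but whose values can be as large as about $s/n$. It will be an analogue of the Hamming distance to the points. The chain of subspaces used to build it follows the distance operator of quantum information theory; see Eldar and Harrow (2017) and De Palma and Trevisan (2023). The dimension count is related to the rank arguments of Vyb\'iral (2020) and Hinrichs et al.\ (2021).

\begin{thm}\label{hlower}
Fix $\gamma\in[0,1]$ and $\eta>0$. If $s$ and $n$ are both large enough and $N\le(\frac n2e^{-A(\gamma)-3\eta})^s$, then every method with $N$ points has error at least
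\[
\frac12\min\Big\{\frac{sa_n}n,\frac14\Big\}\exp\big(-s\{B(\gamma)+(1-\gamma)\eta\}\big).
\]
\end{thm}

\begin{proof}
\emph{Step 1: the polynomial.} Let $Z$ be the set of $\bv\in(\mathbb R/2\pi\mathbb Z)^s$ for which $\cos\bv$, taken coordinatewise, is a point of the method. Then $|Z|\le2^sN$. Consider the unit vectors
\[
\psi(\bv)=n^{-s/2}\big(e^{i\boldsymbol l\cdot\bv}\big)_{\boldsymbol l\in\{0,\dots,n-1\}^s}\in\mathbb C^{n^s}.
\]
Let $V_t$ be the span of the $\psi(\bv)$ for which $\bv$ differs from some element of $Z$ in at most $t$ coordinates. The squared Euclidean distance $\mathrm{dist}(\psi(\bv),V_t)^2$ is a trigonometric polynomial of degree less than $n$ in each variable. Its average over the $2^s$ sign changes of $\bv$ is even in each variable. This average therefore equals $g_t(\cos\bv)$ for a polynomial $g_t$ of degree less than $n$ in each variable.

We have $1\ge g_0\ge g_1\ge\dots\ge0$ on $\Theta$, and every $g_t$ vanishes at the points of the method. Put $r=\lfloor s/n\rfloor$ and $H=g_0+\dots+g_r$.

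\emph{Step 2: its slices.} Fix $j$. Define $V_{t,j}$ like $V_t$, but without counting the $j$th coordinate, so that
\[
V_t\subseteq V_{t,j}\subseteq V_{t+1}.
\]
A shift of $\vartheta_j$ acts on $\psi$ by a unitary map that takes $V_{t,j}$ onto itself. Hence $\mathrm{dist}(\psi(\bv),V_{t,j})$ does not depend on $\vartheta_j$. Form $H_j$ from the spaces $V_{t,j}$ as $H$ was formed from the $V_t$. Then $H_j$ does not depend on $\theta_j$, it takes values in $[0,r+1]$, and
\[
0\le H-H_j\le\sum_{t=0}^r(g_t-g_{t+1})\le1 .
\]
Let $\lambda=\min\{a_n,1/(4r+4)\}$. Every slice of $\frac12\pm\lambda H$ is thus a constant in $[\frac14,\frac34]$ plus a polynomial of degree less than $n$ and norm at most $a_n$. By (U2) and (\ref{fool}), the error is at least
\begin{equation}\label{step2}
\lambda\int H\,d\mu\ \ge\ \lambda(r+1)\int g_r\,d\mu\ \ge\ \min\Big\{\frac{sa_n}n,\frac14\Big\}\int g_r\,d\mu .
\end{equation}

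\emph{Step 3: its integral for $\nu$.} When $\bv$ varies in $r$ given coordinates only, the vectors $\psi(\bv)$ span a space of dimension $n^r$. So $\dim V_r\le2^sN\binom srn^r$. For large $n$,
\[
\binom srn^r\le n^{2r}(1+1/n)^s\le\exp\{s(1+2\log n)/n\}\le e^{\eta s}.
\]
The average of $\psi\psi^*$ over the torus is $n^{-s}$ times the identity, and the cosine maps the uniform measure on the torus to $\nu$. Therefore
\begin{equation}\label{step3}
\int(1-g_r)\,d\nu=n^{-s}\dim V_r\le e^{-s(A(\gamma)+2\eta)}.
\end{equation}

\emph{Step 4: change of measure.} Let $S(\bt)=s^{-1}\sum_j\log\phi(\theta_j)$, and define a product probability measure by $d\nu_\gamma=e^{s(\gamma S-\Psi(\gamma))}d\nu$. Under $\nu_\gamma$ the terms $\log\phi(\theta_j)$ are independent and identically distributed with mean $\Psi'(\gamma)$. So $\mathcal T=\{|S-\Psi'(\gamma)|\le\eta\}$ satisfies $\nu_\gamma(\mathcal T)\ge\frac34$ for large $s$. On $\mathcal T$,
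\[
\frac{d\nu_\gamma}{d\nu}\le e^{s(A(\gamma)+\eta)},\qquad\frac{d\mu}{d\nu_\gamma}=e^{s((1-\gamma)S+\Psi(\gamma))}\ge e^{-s(B(\gamma)+(1-\gamma)\eta)}.
\]
The first inequality and (\ref{step3}) give $\int_{\mathcal T}g_r\,d\nu_\gamma\ge\frac34-e^{-\eta s}\ge\frac12$ for large $s$. The second then gives $\int g_r\,d\mu\ge\frac12e^{-s(B(\gamma)+(1-\gamma)\eta)}$. Insert this in (\ref{step2}).
\end{proof}

\subsection{The upper bound}

We cut the cube into layers according to the size of $\prod_j\phi(\theta_j)$, and use a different grid on each layer. The cut-off functions must have exponentially small tails, yet bounded degree in each variable. A probabilistic construction in the manner of Bernstein polynomials provides them.

\begin{thm}\label{hupper}
Along any sequence of pairs $(\eps,s)$ with $\eps<1/8$, $s\to\infty$ and $\tau\to\tau_0<\infty$, weighted least squares achieves error at most $\eps$ with at most $\{(\kappa(\tau_0)+o(1))n_*/2\}^s$ points.
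\end{thm}

\begin{proof}
Steps 1 to 4 construct a positive cubature rule in $d=s-1$ variables. Step 5 turns it into a design for the marginals.

\emph{Step 1: the layers.} Fix $M\ge2$ and put $\gamma_i=1-i/M$ for $0\le i\le M$. Fix $0<\eta<B(\gamma_1)$. Let $z_0=\infty$, $z_M=-\infty$ and $z_i=\Psi'(\gamma_i)$ for $0<i<M$. Choose a polynomial $\ell$ such that
\begin{equation}\label{ell}
e^\ell\ge\phi\ \mbox{ on }[-1,1],\qquad\int e^{\gamma_i\ell}d\nu<e^{\Psi(\gamma_i)+\eta}\quad(0\le i\le M).
\end{equation}
A close uniform approximation from above to $\log(\phi+\eta')$, with $\eta'>0$ small, has these properties. In this proof let $S(\bt)=d^{-1}\sum_{j\le d}\ell(\theta_j)$.

For given $\bt$, take independent random variables $Y_{jl}$, $j\le d$, $l\le T$, with values $\pm\|\ell\|$ and means $\ell(\theta_j)$. Let $\bar Y$ be their average, and put
\[
\chi_i(\bt)=\Pr(z_i\le\bar Y<z_{i-1}),\qquad1\le i\le M.
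\]
The $\chi_i$ are nonnegative on the cube and sum to one. They are polynomials of degree at most $D=T\deg\ell$ in each variable. Fix an integer $T\ge2\|\ell\|^2(\tau_0+1)/\eta^2$, so that $D$ does not depend on $s$ or $\eps$. Since $\bar Y$ has mean $S(\bt)$, the inequality of Hoeffding (1963) gives
\begin{equation}\label{tail}
\chi_i(\bt)\le e^{-(\tau_0+1)d}\quad\mbox{if }S(\bt)<z_i-\eta\mbox{ or }S(\bt)>z_{i-1}+\eta .
\end{equation}

\emph{Step 2: their masses.} Put $\sigma_1=0$ and $\sigma_i=B(\gamma_{i-1})-\eta\in(0,1)$ for $i\ge2$. For $i\ge2$ and $\gamma=\gamma_{i-1}$, Markov's inequality and $e^\ell\ge\phi$ give
\[
\mu(S\le z_{i-1}+\eta)\le e^{d(1-\gamma)(z_{i-1}+\eta)}\Big(\int\phi^{\gamma-1}d\mu\Big)^d\le e^{-d\sigma_i}.
\]
With (\ref{tail}) this shows that
\begin{equation}\label{mass}
\int\chi_i\,d\mu\le2e^{-d\sigma_i},
\end{equation}
which is trivially true for $i=1$ as well.

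\emph{Step 3: the rule and its error.} Keep layer $i$ if $\sigma_i\le\tau_0$. For a kept layer put
\[
t_i=1-\sigma_i/\tau_0+\eta,\qquad q_i=\lceil t_in_*/2\rceil .
\]
If $\tau_0=0$, only the first layer is kept and we read $\sigma_1/\tau_0$ as $0$. Let $Q^{(i)}$ be the $d$-fold product of the Radau rule $Q_1$ with $q_i$ nodes. Define
\[
\mathcal Qf=\sum_{i\ \mathrm{kept}}Q^{(i)}\big(f\,\chi_i\,\mathbf 1\{S\ge z_i-\eta\}\big).
\]
Its weights are nonnegative, and we drop the nodes of weight zero.

For $f\in\F_d$ the error has three sources. First, by Lemma \ref{cub}, (\ref{mass}) and (\ref{scale}), each kept layer satisfies
\[
\Big|Q^{(i)}(f\chi_i)-\int f\chi_i\,d\mu\Big|\le4d\,b_{2q_i-1-D}\,e^{-d\sigma_i}\le s\,\delta^{1+\eta+o(1)}=\eps\,\delta^{\eta+o(1)}.
\]
Second, by (\ref{tail}), each indicator changes the value by at most $e^{-(\tau_0+1)d}$. Third, each discarded layer contributes at most $2e^{-d\sigma_i}$, where $\sigma_i>\tau_0$. As $\delta=e^{-(\tau_0+o(1))s}$, the last two contributions are eventually at most $\delta e^{-cs}$ for some $c>0$. Also $\log n_*=o(\log(1/\delta))$, and hence $\log n_*=o(s)$. So the worst case error $\eps'$ of $\mathcal Q$ on $\F_d$ is $o(\eps/\log n_*)$.

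\emph{Step 4: its size.} For a kept $i<M$, Markov's inequality bounds the proportion of nodes of $Q^{(i)}$ with $S\ge z_i-\eta$ by
\[
e^{-d\gamma_i(z_i-\eta)}\Big(\frac1{q_i}\sum_ye^{\gamma_i\ell(y)}\Big)^d,
\]
where $y$ runs over the $q_i$ Radau nodes. By (F2) and (\ref{ell}), this is eventually at most $e^{-d(A(\gamma_i)-2\eta)}$. The same bound on the proportion holds for $i=M$, because $A(0)=0$. So $\mathcal Q$ has at most $M\{(\kappa'+o(1))n_*/2\}^d$ nodes, where
\[
\kappa'=\max_{i\ \mathrm{kept}}t_i\,e^{-A(\gamma_i)+2\eta}.
\]
Let $\Delta=\max_i\{A(\gamma_{i-1})-A(\gamma_i)\}$. Comparison with (\ref{kappa}) at $\gamma=\gamma_{i-1}$ gives $\limsup_{\eta\to0}\kappa'\le e^\Delta\kappa(\tau_0)$, also when $\tau_0=0$. Moreover $\Delta\to0$ as $M\to\infty$.

\emph{Step 5: the marginals.} Take an even $n\sim2n_*$. For each $k$, combine the $n$ abscissae $X_1\cup X_{-1}$ in $\theta_k$ with the nodes and weights of $\mathcal Q$ in the other variables. The weighted least squares polynomial of degree $n-1$ interpolates the weighted means $\mathcal Qf/\mathcal Q1$. Since $\frac12\in\F_d$, we have $|\mathcal Q1-1|\le2\eps'$. As $0\le f\le1$, the means are then within $3\eps'$ of the values of $f_k$. By Lemma \ref{interp} and (\ref{scale}), the error is at most
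\[
3\Lambda_1\eps'+(1+\Lambda_1)b_n=o(\eps).
\]
The total number of points is at most $sn$ times the size of $\mathcal Q$, and $(Msn)^{1/s}\to1$. Letting $\eta\to0$ and then $M\to\infty$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Put $\xi=(N_1(\eps,s)/2)^{1/s}/(n_*/2)$. By compactness and the continuity of $\kappa$, it suffices to show that $\xi\to\kappa(\tau_0)$ along sequences on which $\delta\to0$, $\tau\to\tau_0\in[0,\infty]$, and $s$ is constant or tends to infinity. If $s$ is constant, then $\tau_0=\infty$. Below, $\eta>0$ is small and tends to zero at the end.

For the upper bound, Theorem \ref{hupper} covers $\tau_0<\infty$. If $\tau_0=\infty$, apply Theorem \ref{upper} with $n\sim(1+\eta)n_*$. By (\ref{scale}) the error is at most $s\delta^{1+\eta+o(1)}\le\eps$, so $\limsup\xi\le1+\eta$.

For the lower bound there are three cases.

If $s$ is constant, apply Theorem \ref{lower} with $2q\sim(1-\eta)n_*$. Its bound is $\delta^{1-\eta+o(1)}>\eps$, so $\liminf\xi\ge1-\eta$.

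If $s\to\infty$ and $\tau_0=0$, apply Theorem \ref{hlower} with $\gamma=1$ and $n\sim(1-\eta)n_*$. Its bound is $\min\{s\delta^{1-\eta+o(1)},\frac18\}>\eps$, so $\liminf\xi\ge(1-\eta)e^{-3\eta}e/\pi$.

If $s\to\infty$ and $\tau_0>0$, then $\eps=\delta^{1+o(1)}$. Take any $\gamma$ with $B(\gamma)<\tau_0$, and apply Theorem \ref{hlower} with $n\sim tn_*$, where $t=1-(B(\gamma)+\eta)/\tau_0-\eta>0$. Its bound is at least $\delta^{1-\eta+o(1)}>\eps$, so $\liminf\xi\ge te^{-A(\gamma)-3\eta}$. Let $\eta\to0$ and maximise over $\gamma$.
\end{proof}

\section{Examples}

\subsection{Bounded derivatives}

For $L>0$ and $0\le\beta<1$, let $\U_{L,\beta}$ consist of the $v\ge0$ with $\|v^{(r)}\|\le L^r(r!)^\beta$ for all $r\ge0$. Thus $\U_{L,0}=\U_L$. Interpolation at Chebyshev nodes gives (U1) with
\[
b_n=\frac{L^n(n!)^{\beta}}{2^{n-1}n!}.
\]
For (U2), let $v$ have degree at most $n$, and let $0\le r\le n$. V.~A.~Markov's inequality states that $\|v^{(r)}\|\le T_n^{(r)}(1)\|v\|$, where $T_n$ is the Chebyshev polynomial (Rivlin 1990). The zeros of $T_n^{(r)}$ lie symmetrically in $(-1,1)$, so $T_n^{(r)}(1)$ is at most its leading coefficient $2^{n-1}n!/(n-r)!$. Hence
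\[
\frac{\|v^{(r)}\|}{L^r(r!)^\beta}\le\frac{\|v\|}{b_n}\,\frac{(Ln^\beta)^{n-r}}{(n-r)!}\le\frac{\|v\|}{b_n}\,e^{Ln^\beta}.
\]
So (U2) holds with $a_n=e^{-Ln^\beta}b_n/4$, and (U3) holds with $\omega(x)=(1-\beta)x\log(1+x)$.

The case $\beta=0$ includes products of truncated exponential densities. For $\U_L$ and any fixed $\eps<1/8$, Theorem \ref{main} gives
\[
N_1(\eps,s)=\Big(\Big(\frac e{2\pi}+o(1)\Big)\frac{\log s}{\log\log s}\Big)^s,\qquad s\to\infty .
\]

\subsection{Gaussian and multi-modal distributions}

The function $e^{-x^2/2}$ is the characteristic function of a standard normal variable. Its $r$th derivative is therefore bounded by the $r$th absolute moment, which is at most $\sqrt{r!}$. It follows that a multivariate Gaussian density, scaled to have peak value one, has all its slices in $\U_{L,1/2}$, where $L^2$ bounds the diagonal of its precision matrix. The same holds for convex combinations of such functions, whatever their number and location. Theorem \ref{upper} gives the error bound
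\[
Cs\,(\log n)\,\frac{(L/2)^{n-1}}{\sqrt{(n-1)!}}
\]
with an absolute constant $C$.

\subsection{Analytic posteriors}

Let $\rho>1$. Let $\U$ consist of the $v\ge0$ that extend analytically, with modulus at most one, to the interior of the ellipse with foci $\pm1$ and sum of semi-axes $\rho$. The $l$th Chebyshev coefficient of such a $v$ is at most $2\rho^{-l}$ in modulus, and a polynomial of degree $n$ is bounded on the ellipse by $\rho^n$ times its norm (Trefethen 2013, Chapter 8). So $\U$ is admissible with $b_n=2\rho^{1-n}/(\rho-1)$, $a_n=\rho^{-n}/4$ and $\omega(x)=x\log\rho$. By Theorems \ref{upper} and \ref{lower}, for fixed $s$ the least error attainable with $N$ points for the marginals of order $p$ is
\[
\rho^{-2^{1-p/s}N^{1/s}+O(\log N)}.
\]
By Proposition \ref{old}, no product grid has error below $\frac14\rho^{-N^{1/s}}$.

\section{Discussion}

We have replaced the double limit in the convergence theorem of Joshi et al.\ (2016) by an error bound for finitely many evaluations, and have shown that the resulting count is sharp. Their least squares polynomial is an optimal estimator, provided that the points and weights are chosen suitably. In fixed dimension the best possible saving over a product grid is the factor $2^{s-1}$. When $s$ is much larger than $\log(1/\eps)$, a further factor $(\pi/e+o(1))^s$ can be saved, and (\ref{kappa}) describes the whole transition.

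The lower bounds concern deterministic guarantees over the full class $\F_s$. They do not apply to the expected error of randomised methods. Nor do they apply to smaller classes in which mixed derivatives are controlled or few variables matter, where low discrepancy points can be much cheaper. The thinned designs of Section 4 establish the asymptotic optimum, and we make no claim about their efficiency for moderate $s$. We have not determined the analogue of Theorem \ref{main} for marginals whose order grows with $s$.

\appendix

\section*{A1. Interpolation on the two Radau sets}

We prove Lemma \ref{interp} for $p=1$. If $y\in X_c$, then $P_q(y)=cP_{q-1}(y)$, and so
\begin{equation}\label{cd}
w(y)K(x,y)=q\,w(y)P_{q-1}(y)\,\frac{R_c(x)}{x-y}.
\end{equation}
This polynomial equals one at $y$ and zero at the other points of $X_c$. It is therefore the Lagrange polynomial of $y$ in $X_c$, and $P_{q-1}(y)\ne0$.

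For $c=\pm1$ we have $R_{-c}(y)=2cP_{q-1}(y)\ne0$, so $X_1$ and $X_{-1}$ are disjoint. Multiplying (\ref{cd}) by $R_{-c}(x)/R_{-c}(y)$ gives the Lagrange polynomial of $y$ in the union:
\[
\mathcal L_y(x)=c\,w(y)\,\frac{\Omega(x)}{x-y},\qquad\Omega=\frac q2R_1R_{-1}=\frac q2(x^2-1)P^{(1,0)}_{q-1}P^{(0,1)}_{q-1}.
\]
The polynomial $\Omega$ is even, and (F4) gives $\|\Omega\|\le C$.

Write $x=\cos\vartheta$ and $y=\cos\vartheta'$, with angles in $[0,\pi]$, and put $z=q|\vartheta-\vartheta'|$. Since $\Omega(y)=0$, the inequalities of Bernstein and Markov give
\[
|\Omega(x)|\le C\min\{1,z\},\qquad|\Omega(x)|\le Cq^2|x-y|.
\]
From $|x-y|=2\sin\frac{\vartheta+\vartheta'}2\sin\frac{|\vartheta-\vartheta'|}2$ we also have
\[
|x-y|\ge\frac{z\sin\vartheta'}{\pi q},\qquad|x-y|\ge\frac{2z^2}{\pi^2q^2}.
\]
Treating the two terms of (F3) separately, we obtain
\[
|\mathcal L_y(x)|\le C\min\{1,z^{-1}\}+C\min\{1,z^{-2}\}.
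\]
By (F2), the sum over the $2q$ nodes is $O(\log q)$. Hence $\Lambda_1\le C\log n$.

\section*{A2. Interpolation for marginals of higher order}

Since $P_q$ and $P_{q-1}$ have no common zero, the map $(G_1,G_0)\mapsto G_1P_q+G_0P_{q-1}$ is injective on pairs of polynomials of degree less than $q$. By counting dimensions, it is a bijection onto the polynomials of degree less than $2q$.

For a function $g$, let $J_cg$ be the polynomial of degree less than $q$ that interpolates $g/P_{q-1}$ on $X_c$. Then
\[
J_c(G_1P_q+G_0P_{q-1})=cG_1+G_0 .
\]
By (\ref{cd}),
\[
J_cg(x)=q\sum_{y\in X_c}w(y)g(y)\frac{R_c(x)}{x-y}.
\]
The weights sum to one, and $\|R_c'\|\le2q^2$ by Markov's inequality. So $\|J_cg\|\le2q^3\max_{X_c}|g|$.

Now let $G$ be a polynomial in $\bt_u$ of degree less than $n=2q$ in each variable. Taking tensor products, we can write
\[
G=\sum_{v\subseteq u}G_v\prod_{j\in v}P_q(\theta_j)\prod_{j\in u\setminus v}P_{q-1}(\theta_j),
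\]
where each $G_v$ has degree less than $q$ in each variable. For $1\le i\le2^p$,
\[
\Big(\bigotimes_{j\in u}J_{c_{ij}}\Big)G=\sum_{v\subseteq u}\Big(\prod_{j\in v}c_{ij}\Big)G_v .
\]
Let $X$ be the union of the projected grids. The left side has norm at most $(2q^3)^p\max_X|G|$. Inverting the matrix (\ref{matrix}), which does not depend on $q$, and using $\|P_l\|=1$, we get
\[
\|G\|\le\sum_v\|G_v\|\le C_sn^{3p}\max_X|G| .
\]
Thus restriction to $X$ is injective on a space of dimension $n^p$, while $|X|\le2^pq^p=n^p$. It follows that the projected grids are disjoint, that interpolation is uniquely solvable, and that $\Lambda_p\le C_sn^{3p}$.

\section*{References}
\begin{list}{}{\leftmargin1em\itemindent-1em\itemsep0pt}

\item Bakhvalov, N. S. (1967). On the optimal speed of integrating analytic functions. \emph{USSR Comput. Math. Math. Phys.} 7.

\item Brown, P. T., Joshi, C., Joe, S. and Rue, H. (2021). A novel method of marginalisation using low discrepancy sequences for integrated nested Laplace approximations. \emph{Comput. Statist. Data Anal.} 157. arXiv:1911.09880.

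\item De Marchi, S., Vianello, M. and Xu, Y. (2009). New cubature formulae and hyperinterpolation in three variables. \emph{BIT} 49. arXiv:0805.3529.

\item De Palma, G. and Trevisan, D. (2023). The Wasserstein distance of order 1 for quantum spin systems on infinite lattices. \emph{Ann. Henri Poincar\'e} 24.

\item Eldar, L. and Harrow, A. W. (2017). Local Hamiltonians whose ground states are hard to approximate. \emph{Proc. 58th IEEE Symposium on Foundations of Computer Science}.

\item Heinrich, S. and Sindambiwe, E. (1999). Monte Carlo complexity of parametric integration. \emph{J. Complexity} 15.

\item Hinrichs, A., Krieg, D., Novak, E. and Vyb\'iral, J. (2021). Lower bounds for the error of quadrature formulas for Hilbert spaces. \emph{J. Complexity} 65. arXiv:2004.00274.

\item Hinrichs, A., Novak, E., Ullrich, M. and Wo\'zniakowski, H. (2017). Product rules are optimal for numerical integration in classical smoothness spaces. \emph{J. Complexity} 38. arXiv:1604.00261.

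\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58.

\item Hoeffding, W. (1965). Asymptotically optimal tests for multinomial distributions. \emph{Ann. Math. Statist.} 36.

\item Joshi, C., Brown, P. T. and Joe, S. (2016). Improving grid based Bayesian methods. arXiv:1609.09174.

\item Joshi, C., Brown, P. T. and Joe, S. (2019). On approximating the shape of one dimensional functions. arXiv:1911.03045.

\item Nevai, P. (1979). Orthogonal polynomials. \emph{Mem. Amer. Math. Soc.} 213.

\item Novak, E. and Sengelen Sevim, E. (2026). Optimal quadrature and the curse of dimensionality for a Veronese class. arXiv:2611.21004.

\item Rivlin, T. J. (1990). \emph{Chebyshev Polynomials}, 2nd ed. Wiley.

\item Rue, H., Martino, S. and Chopin, N. (2009). Approximate Bayesian inference for latent Gaussian models by using integrated nested Laplace approximations. \emph{J. R. Stat. Soc. B} 71.

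\item Stroud, A. H. (1971). \emph{Approximate Calculation of Multiple Integrals}. Prentice-Hall.

\item Szeg\H{o}, G. (1975). \emph{Orthogonal Polynomials}, 4th ed. American Mathematical Society.

\item Trefethen, L. N. (2013). \emph{Approximation Theory and Approximation Practice}. SIAM.

\item Vyb\'iral, J. (2020). A variant of Schur's product theorem and its applications. \emph{Adv. Math.} 368.

\end{list}

\end{document}
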